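# Augmented two-step estimating equations under fine stratification: a necessary and sufficient first-step condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step generalized empirical likelihood inference on finite population parameters is known to be unaffected by an estimated nuisance functional when the first step converges faster than $n^{-1/4}$. For a series first step with $k$ terms, this amounts to $k=o(n^{1/2})$. We find the condition that replaces it for smooth estimating functions, local bases and finely stratified designs. The condition involves only $k/n$ and the joint inclusion probabilities. When it holds, a stratum jackknife restores the oracle limit distributions, and Wilks' theorem holds if the design variance is estimable. When it fails, no estimator has the oracle expansion, under a regularity condition met by the usual designs. With $n_h$ units drawn at random from stratum $h$, the condition is $\sum_h(k/n)^{2n_h}\to0$, so $m$ units per stratum allow exactly $k=o(n^{1-1/(2m)})$. A one-per-stratum design can be made to support $k=n^a$, for any $a<1$, by a vanishing fraction of randomly placed extra interviews. We determine how many are needed.

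## 1. Introduction

Large surveys are often stratified so finely that only one or two selections are made in a stratum (Krewski and Rao, 1981). Many parameters studied with such data, including measures of inequality between social groups, depend on a regression function that has to be estimated first. Zhao et al. (2020) developed design-based two-step inference for these problems. Zhao and Wu (2023) made the estimating functions Neyman orthogonal and derived the limit distributions of the resulting generalized empirical likelihood (GEL) estimator and ratio statistic. Their main theorems require a first-step error of $o_p(n^{-1/4})$. A series fit with $k$ terms has error of order $(k/n)^{1/2}$ in nondegenerate cases, so the requirement limits $k$ to $o(n^{1/2})$.

Later work on surveys has concentrated on machine learning. An et al. (2026) study model-assisted estimation, where the target does not depend on the fitted function. Chiba and Morikawa (2026) and Karim (2026) justify cross-fitting under dependent designs. Cross-fitting removes complexity restrictions on the first step but leaves its second-order bias.

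For independent observations that bias can be removed. Available tools include higher-order influence functions (Robins et al., 2008) and the jackknife (Cattaneo et al., 2019), which reaches $k$ near $n^{2/3}$ (Lin et al., 2024). The higher-order orthogonal moments of Bonhomme et al. (2026) tolerate arbitrarily slow polynomial rates, and Chang and Kuchibhotla (2026) reach $k\log^2n=o(n)$ for regression coefficients. In that literature the attainable exponent is governed by smoothness (Koltchinskii and Zhilova, 2021).

This article shows that the survey design imposes a second limit, even on infinitely smooth problems, and determines that limit. We introduce a design index $D_N$ and an estimator for which the conclusions of Theorems 3.2 and 3.3 of Zhao and Wu (2023) hold whenever $D_N\to0$. We then show that no method can dispense with this condition. Some special cases follow.

| Sampling within strata | Oracle inference is attainable |
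|---|---|
| One unit | if and only if $k=o(n^{1/2})$ |
| $m$ units at random | if and only if $k=o(n^{1-1/(2m)})$ |
| $n_h$ units at random | if and only if $\sum_h(k/n)^{2n_h}\to0$ |
| One unit and a random supplement, with $k=n^a$, $1/2\le a<1$ | if and only if the supplement, suitably allocated, is of larger order than $k^2/n$ |

Thus the rate $n^{-1/4}$ becomes $n^{-1/(4m)}$ with $m$ units per stratum. The results for independent data cannot be carried over to these designs in full.

Several ingredients are classical. The relation between degree and unbiased estimability is due to Halmos (1946). Jones (1974) and Rao and Wu (1985) studied jackknife bias reduction for stratified samples in fixed dimension. Fuller (1970) randomized the one-per-stratum design to make variances estimable. Our proofs use tree expansions in the manner of Butcher (1963), decoupling by random colouring (see de la Peña and Giné, 1999), and the method of two priors (Tsybakov, 2009) with the familiar parity construction.

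Section 2 describes the method and Section 3 states the main results. Section 4 gives examples, Section 5 evaluates the index for particular designs, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Proposed Methods

### 2.1. Preliminaries

The population $\mathcal U=\{1,\dots,N\}$ carries fixed values $Z_i$ and is divided into strata $\mathcal U_1,\dots,\mathcal U_H$ of sizes $N_h$. Samples $\mathcal S_h\subseteq\mathcal U_h$ are selected independently, and $\mathcal S$ is their union. The design within a stratum is arbitrary. It may have several stages, and $n_h=|\mathcal S_h|$ may be random.

Write $\pi_A=\Pr(A\subseteq\mathcal S)$, with $\pi_\emptyset=1$, and let $n=\sum_i\pi_i$. Probabilities refer to the design unless stated otherwise, and limits are taken as $N\to\infty$. Norms are Euclidean or spectral, and $y^{\otimes2}=yy^\top$.

As in Section 4.2 of Zhao and Wu (2023), the nuisance functional is defined by census equations. Given basis vectors $b_i=b(Z_i)\in\mathbb R^k$, put $\varphi_N(Z_i)=b_i^\top\beta_N$, where
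$$\sum_{i=1}^Nb_i\,t(Z_i,b_i^\top\beta_N)=0.\tag{2.1}$$
Least squares, logistic and Poisson regression have this form. The parameter $\theta_N\in\Theta\subset\mathbb R^p$ is the root of
$$U_N(\theta)=N^{-1}\sum_{i=1}^Ng(Z_i,\theta,b_i^\top\beta_N),$$
where $g$ has $r\ge p$ components. The dimensions $p$ and $r$ are fixed. We write $\lambda=k/n$.

Let $t_i(u)=t(Z_i,b_i^\top\beta_N+u)$ and $g_i(\theta,u)=g(Z_i,\theta,b_i^\top\beta_N+u)$, and let a prime denote differentiation in $u$. Set
$$\mathbb H=N^{-1}\sum_it_i'(0)b_ib_i^\top,\qquad \mathbb G(\theta)=N^{-1}\sum_ig_i'(\theta,0)b_i^\top .$$
The augmented estimating function and its survey weighted mean are
$$\psi_i(\theta)=g_i(\theta,0)-\mathbb G(\theta)\mathbb H^{-1}b_it_i(0),\qquad \hat{\mathbb U}_N(\theta)=N^{-1}\sum_{i\in\mathcal S}\pi_i^{-1}\psi_i(\theta).\tag{2.2}$$
These involve unknown census quantities. Define
$$\Gamma=\frac{\partial U_N(\theta_N)}{\partial\theta^\top},\quad W=\frac n{N^2}\sum_{i=1}^N\frac{\psi_i(\theta_N)^{\otimes2}}{\pi_i},\quad \Omega=n\operatorname{Var}\hat{\mathbb U}_N(\theta_N),\quad \Sigma=(\Gamma^\top W^{-1}\Gamma)^{-1}.$$
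An estimator has the *oracle expansion* if
$$\hat\theta-\theta_N=-\Sigma\Gamma^\top W^{-1}\hat{\mathbb U}_N(\theta_N)+o_p(n^{-1/2}).\tag{2.3}$$
We recall the following result for comparison only.

**Proposition 2.1** (Zhao and Wu, 2023, Theorems 3.2 and 3.3). *Under their regularity conditions, which include $\|\hat\varphi-\varphi_N\|_\infty=o_p(n^{-1/4})$, the augmented GEL estimator and ratio statistic satisfy*
$$n^{1/2}(\hat\theta-\theta_N)\xrightarrow{\mathcal L}N(0,\ \Sigma\Gamma^\top W^{-1}\Omega W^{-1}\Gamma\Sigma),\tag{2.4}$$
$$\mathrm T_N(\theta_N)\xrightarrow{\mathcal L}\mathcal Z^\top W^{-1}\Gamma\Sigma\Gamma^\top W^{-1}\mathcal Z,\qquad \mathcal Z\sim N(0,\Omega).\tag{2.5}$$

### 2.2. A stratum jackknife for the augmented equations

#### 2.2.1. The design index

For $j\ge0$ let
$$\omega_{hj}=\min\Big\{\frac{\pi_A}{\prod_{i\in A}\pi_i}:\ A\subseteq\mathcal U_h,\ 1\le|A|\le j+1\Big\}.$$
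This number is small when some $j+1$ units of the stratum are rarely observed together. Let $L_j$ be the largest integer $l\ge1$ such that at least $l$ strata have $\omega_{hj}\le1/l$.

Then $L_0=1$ and $L_j$ is nondecreasing in $j$. We assume throughout that $n_h\le M$ for a fixed integer $M$, so $L_j=L_M$ for $j\ge M$. The index is
$$D_N=\sum_{j=1}^ML_j\lambda^{2j}.\tag{2.6}$$

Let $m_h$ be the smallest $j\ge1$ with $\omega_{hj}\le1/(L_j+1)$, and put $m_h=\infty$ if there is none. The definitions give
$$\#\{h:m_h=j\}\le L_j,\qquad \pi_A\ge\frac{\prod_{i\in A}\pi_i}{2L_{|A|-1}}\quad\text{for }A\subseteq\mathcal U_h,\ 1\le|A|\le m_h.\tag{2.7}$$

#### 2.2.2. The corrected estimating function

For nonnegative weights $w=(w_1,\dots,w_N)$, let $\hat\beta(w)$ solve $\sum_iw_ib_it(Z_i,b_i^\top\beta)=0$, and put
$$F_\theta(w)=N^{-1}\sum_iw_i\,g\{Z_i,\theta,b_i^\top\hat\beta(w)\}.$$
Set $F_\theta(w)=0$ if there is no unique solution. Weights all equal to one give $U_N(\theta)$. The survey weights $\hat w_i=1(i\in\mathcal S)/\pi_i$ give the usual two-step estimating function.

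Two operators act on a function $f$ of the weights in stratum $h$, the other weights being held fixed:
$$\mathcal E_hf=f(\hat w|_{\mathcal U_h}),\qquad \mathcal T_hf=\sum_{A\subseteq\mathcal S_h,\ |A|\le m_h}\frac1{\pi_A}\sum_{B\subseteq A}(-1)^{|A|-|B|}f(1_B).$$
Here $1_B$ gives weight one to the units of $B$ and zero to the rest of the stratum. By inclusion and exclusion, the inner sums add up over all $A\subseteq\mathcal U_h$ to the census value $f(1_{\mathcal U_h})$. So $\mathcal T_hf$ is the Horvitz–Thompson estimator of the part of that value with $|A|\le m_h$.

For a fixed integer $q\ge0$, define
$$\tilde U_N(\theta)=\mathcal JF_\theta,\qquad \mathcal J=\sum_{J\subseteq\{1,\dots,H\},\ |J|\le q}\ \prod_{h\in J}(\mathcal T_h-\mathcal E_h)\prod_{h\notin J}\mathcal E_h.\tag{2.8}$$
This is a linear combination of $O(|\mathcal S|^q)$ refits. Each refit uses sampled units only and changes the weights in at most $q$ strata.

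#### 2.2.3. Generalized empirical likelihood

Let $\hat\psi_i(\theta)$ be the function in (2.2), computed with $\hat\beta(\hat w)$ and the survey weighted versions $\hat{\mathbb G}$ and $\hat{\mathbb H}$. Put $e_i(\theta)=n\hat\psi_i(\theta)/(N\pi_i)$, with sample average $\bar e(\theta)$, and form the pseudo-values
$$Y_i(\theta)=\frac n{|\mathcal S|}\tilde U_N(\theta)+\hat R\{e_i(\theta)-\bar e(\theta)\}.$$
The matrix $\hat R$ is the identity except in Corollary 3.1.

As in Newey and Smith (2004), let $\rho$ be concave and twice continuously differentiable on an open interval containing zero, with $\rho'(0)=\rho''(0)=-1$. Define
$$\hat P(\theta)=\sup_\eta\sum_{i\in\mathcal S}[\rho\{\eta^\top Y_i(\theta)\}-\rho(0)],$$
where $\eta$ ranges over the vectors for which every term is defined. The estimator $\hat\theta$ minimizes $\hat P$ over $\Theta$ up to $o_p(1)$, and $\mathrm T_N(\theta)=2\{\hat P(\theta)-\hat P(\hat\theta)\}$.

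When $q=0$ we have $Y_i=e_i$, and the procedure is that of Zhao and Wu (2023).

## 3. Main Results

In the following conditions, $K$, $K_l$ and $\epsilon>0$ do not depend on $N$.

- **C1.** $n_h\le M$ and $K^{-1}\le N\pi_i/n\le K$.
- **C2.** The function $t(z,\cdot)$ is continuous and nondecreasing. Moreover $\|b_i\|^2\le Kk$, $N^{-1}\sum_ib_ib_i^\top\preceq KI$ and $\mathbb H\succeq I/K$. The kernel $\Lambda_{ij}=N^{-1}b_i^\top\mathbb H^{-1}b_j$ satisfies $\max_i\sum_j|\Lambda_{ij}|\le K$.
- **C3.** $\Theta$ is a fixed compact rectangle with nonempty interior. For $|u|\le1$, $\theta\in\Theta$ and every $l\ge0$, the derivatives of order $l$ of $t_i$ are bounded by $K_l$, and those of $g_i$ by $K_la_i$. The envelope satisfies $N^{-1}\sum_ia_i^2\le K$ and $\max_ia_i=o(n^{1/2})$.
- **C4.** $\theta_N$ is at distance at least $1/K$ from the boundary of $\Theta$, $\|U_N(\theta)\|\ge\|\theta-\theta_N\|/K$ on $\Theta$, and $W\succeq I/K$.
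- **C5.** $\lambda\le N^{-\epsilon}$, and $q$ is chosen so that $n^{1/2}\lambda^{q+1}\to0$.

Condition C1 permits non-negligible sampling fractions. The last part of C2 says that the basis is local, and is checked in Section 4. Any $q\ge1/(2\epsilon)$ meets C5. We assume no first-step rate, equicontinuity condition or central limit theorem.

### 3.1. Invariance and limit distribution

**Theorem 3.1.** *Under C1–C3 and C5, if $D_N\le1$, then*
$$\sup_{\theta\in\Theta}\|\tilde U_N(\theta)-\hat{\mathbb U}_N(\theta)\|=O_p\Big\{\Big(\frac{D_N+\lambda}n\Big)^{1/2}+\lambda^{q+1}\Big\}.$$

**Theorem 3.2.** *Under C1–C5, if $D_N\to0$, then $\hat\theta$ has the oracle expansion (2.3), and*
$$\mathrm T_N(\theta_N)=n\hat{\mathbb U}_N(\theta_N)^\top W^{-1}\Gamma\Sigma\Gamma^\top W^{-1}\hat{\mathbb U}_N(\theta_N)+o_p(1).\tag{3.1}$$
*If $\Gamma$, $W$ and $\Omega$ converge, then (2.4) and (2.5) hold with their limits.*

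### 3.2. Hypothesis testing

Stratification usually makes $\Omega$ differ from $W$. A design effect adjustment in the spirit of Rao and Scott (1981) gives a pivotal statistic. With $\hat\theta$ from Theorem 3.2 and $\pi_{ii}=\pi_i$, let
$$\hat W=\frac1n\sum_{i\in\mathcal S}e_i(\hat\theta)^{\otimes2},\qquad \hat\Omega=\frac n{N^2}\sum_h\sum_{i,j\in\mathcal S_h}\Big(\frac1{\pi_i\pi_j}-\frac1{\pi_{ij}}\Big)\hat\psi_i(\hat\theta)\hat\psi_j(\hat\theta)^\top .$$
Write $\underline\omega=\min_h\omega_{h1}$.

**Corollary 3.1.** *In addition to the assumptions of Theorem 3.2, let $\Omega\succeq I/K$, $\underline\omega\ge\lambda^{1/2}$ and $\max_ia_i^2=o(n\underline\omega)$. Repeat the procedure with $\hat R=\hat\Omega^{1/2}\hat W^{-1/2}$. Then (2.3) and (3.1) hold with $\Omega$ in place of $W$ throughout, and*
$$\mathrm T_N(\theta_N)\xrightarrow{\mathcal L}\chi_p^2.$$

### 3.3. Necessity of the condition

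The converse requires that a small value of $\omega_{hj}$ be caused by a substantial part of the stratum.

- **C6.** $En_h\ge1/K$. For each $h$ and $1\le j\le M$, there is a nonempty family of at most $j+1$ disjoint subsets of $\mathcal U_h$, each of size at least $N_h/K$, such that $\mathcal S_h$ meets all of them with probability at most $K\omega_{hj}$.

When the $N_h$ are bounded, C6 holds for every design satisfying C1 and $En_h\ge1/K$, after enlarging $K$. One takes the singletons of a set attaining $\omega_{hj}$. Section 5 verifies C6 for the usual designs with large $N_h$.

**Theorem 3.3.** *Let the designs satisfy C1 and C6, with $\lambda\to0$ and $\liminf D_N>0$. There is a constant $c>0$ with the following property. For every sequence of estimators $\check\theta$, possibly randomized, there is a sequence of populations satisfying C2–C4, with $p=r=1$ and $\Gamma=-1$, such that*
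$$\Pr\big\{|\check\theta-\theta_N-\hat{\mathbb U}_N(\theta_N)|\ge c(D_N/n)^{1/2}\big\}\ge1/3$$
*for all large $N$. The nuisance functional can be taken to be a vector of $k$ cell means, with the cells known to the estimator.*

**Remark 3.1.** Call oracle inference *attainable* if some estimator satisfies (2.3) along every sequence of populations obeying C2–C4. Under C1, C6 and $\lambda\le N^{-\epsilon}$, Theorems 3.2 and 3.3 show that

$$\text{oracle inference is attainable if and only if } D_N\to0 .$$

For the converse, apply Theorem 3.3 along a subsequence. If $D_N\to\infty$, even $n^{1/2}$-consistency cannot be guaranteed.

## 4. Illustrative Examples

**Example 1 (Local bases).** Suppose that the eigenvalues of $\mathbb H$ are bounded away from zero and infinity, and that
$$\sum_l|b_{il}|\le Kk^{1/2},\qquad N^{-1}\sum_i|b_{il}|\le Kk^{-1/2},\qquad b_{il}b_{il'}=0\ \text{ for }|l-l'|>K .$$
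The displayed bounds hold for normalized cell indicators, piecewise polynomials and univariate B-splines on cells of comparable population size.

The entries of the inverse of a positive definite band matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the extreme eigenvalues (Demko et al., 1984). Hence $\mathbb H^{-1}$ has bounded absolute row sums. The first two displayed bounds then show that $\sum_j|\Lambda_{ij}|$ is bounded, as C2 requires.

**Example 2 (Inequality between groups).** Let $y$ be income and let $b$ be a local basis in background characteristics. Take
$$t=e^{\varphi}-y,\qquad g=(e^\varphi-\theta_1,\ \log\theta_1-\varphi-\theta_2)^\top.$$
Then $\theta_2$ is the mean log deviation of fitted incomes. Condition C3 holds when $y$ and $\varphi_N$ are bounded and $\theta_1$ is bounded away from zero.

With two units drawn at random per stratum, $q=1$ suffices, so each refit alters one stratum. The admissible number of groups rises from $o(n^{1/2})$ to $o(n^{3/4})$.

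## 5. Survey Designs

Throughout this section C1 holds and $\lambda\le N^{-\epsilon}$. Call a design *diffuse* if $1\le n_h\le M<N_h$ and any two subsets of a stratum of equal size have selection probabilities within a bounded factor of each other. Examples are simple random sampling with a fixed or random size, and Rao–Sampford sampling with the $\pi_i$ bounded away from one. The Appendix shows that diffuse designs satisfy C6 and
$$\omega_{hj}\asymp\Pr(n_h>j),\qquad 1\le j\le M.\tag{5.1}$$

### 5.1. Fixed allocations

**Corollary 5.1.** *For a diffuse design with fixed sizes $n_h$, oracle inference is attainable if and only if*
$$\sum_{h=1}^H(k/n)^{2n_h}\to0 .$$
*If all $n_h=m$, the condition is $k=o(n^{1-1/(2m)})$, and $q=m-1$ suffices.*

For $m=1$, the exponent in the condition of Zhao and Wu (2023) therefore cannot be improved by any method. If all $n_h\ge2$, the requirements on $\underline\omega$ in Corollary 3.1 hold automatically.

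The sample sizes alone do not settle the matter. Suppose the $N_h$ are bounded and each stratum contains a pair with $\pi_{ij}=0$, as is typical of systematic sampling. Then $L_1=H$, and the threshold is $k=o(n^{1/2})$ whatever the fixed sizes $n_h\ge1$.

### 5.2. Random supplements

By Corollary 5.1, a fixed allocation can reach $k\asymp n^{1/2}$ only by taking a second unit in almost every stratum. A random allocation is much cheaper. Relative to a one-per-stratum design, the expected number of extra interviews is $n-H$.

**Corollary 5.2.** *Let $k\asymp n^a$ with $1/2\le a<1$.*

*(a) If oracle inference is attainable under a diffuse design, then $(n-H)/(k^2/n)\to\infty$.*

*(b) Let $N_h>M>1/\{2(1-a)\}$. Draw sizes $n_h\le M$ independently, with $\Pr(n_h>j)=\varepsilon_N^j$ for $0\le j<M$, and then draw simple random samples. If $\varepsilon_N/\lambda^2\to\infty$, oracle inference is attainable, and $n-H\le MH\varepsilon_N$. If also $\varepsilon_N\to0$, then $\Omega$ differs by $o(1)$ from its value under the one-per-stratum design.*

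For instance, $k=n^{0.9}$ requires six units per stratum under equal fixed allocation. One unit per stratum and about $n^{0.8}\log n$ randomly placed extra units achieve the same.

## 6. Discussion

Within the class studied here, the admissible size of the first step is determined by how often small sets of units are sampled together. A vanishing change in the design can raise it greatly without changing the asymptotic variance.

The results sharpen those of Zhao and Wu (2023) on this class but do not contain them. We require a scalar nuisance functional that is free of $\theta$, a local basis, smooth estimating functions and bounded stratum samples. In particular, their quantile examples are not covered. Necessity is meant in the worst case over populations. The method needs higher-order inclusion probabilities, and its finite sample behaviour has not been examined.

## Appendix. Technical Details and Proofs

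Constants $c,C>0$ may depend on the constants in the conditions and on fixed degrees, but not on $N$. Put $\nu=N/n$, $\delta=\lambda^{1/3}$, $x_i=w_i-1$ and $\hat x_i=\hat w_i-1$. By C1,
$$N_h\le C\nu,\qquad \sum_{i\in\mathcal U_h}|\hat x_i|\le C\nu,\qquad E|\hat x_i|\le2 .$$

We use three inequalities. First, independence of the strata and the Cauchy–Schwarz inequality over at most $M$ sampled units give, for fixed vectors $y_i$,
$$E\Big\|N^{-1}\sum_i\hat x_iy_i\Big\|^2\le\frac C{nN}\sum_i\|y_i\|^2.\tag{A.1}$$
Second, applying the fundamental theorem of calculus in each coordinate gives
$$\sup_\Theta\|f\|\le C\sum_{\alpha\in\{0,1\}^p}\int_\Theta\|\partial^\alpha f\|.\tag{A.2}$$
Third, let $X_h$ be independent centred symmetric $k\times k$ matrices with $\|X_h\|\le R$ and $\|\sum_hEX_h^2\|\le\sigma^2$. Then (Tropp, 2012, Theorem 1.4)
$$\Pr\Big(\Big\|\sum_hX_h\Big\|\ge y\Big)\le2k\exp\{-y^2/(2\sigma^2+2Ry/3)\}.\tag{A.3}$$

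The proofs of the theorems rest on four lemmas.

**Lemma A1.** *Let $\iota_1,\dots,\iota_d$ be random units with $\Pr(\iota_v=i\mid\iota_1,\dots,\iota_{v-1})\le\eta_v$. Partition the positions $1,\dots,d$ into blocks $V$. For each block let $f_V\ge0$ be a function on $\mathcal U^V$ whose sum over all coordinates but the first is at most $\sigma_V$, whatever the value of the first. Then*
$$E\prod_Vf_V(\iota_V)\le\prod_V\Big(\sigma_V\prod_{v\in V,\ v\ne\min V}\eta_v\Big).$$
*The factor of a singleton $V=\{v\}$ may be replaced by $\eta_v\sum_if_V(i)$.*

*Proof.* The function $f_V/\sigma_V$ is dominated by a probability distribution of the later coordinates given the first. Write that distribution, and also the law of $\iota$, as a product of successive conditional distributions. In the law of $\iota$, bound by $\eta_v$ the factor of each position that is not first in its block.

Every position now carries exactly one conditional distribution given earlier positions. Summing over $i_d,\dots,i_1$ in that order gives one. For the last assertion, bound the factor of position $v$ by $\eta_v$ too, and use $f_V/\sum_if_V(i)$ as its distribution. ∎

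We next expand the fit in powers of $x$. Let $\tilde t_j(u)=t_j(u)-t_j(0)-t_j'(0)u$. With $\gamma=\beta-\beta_N$ and $u_j=b_j^\top\gamma$, equation (2.1) gives
$$\Psi(w,\gamma):=N^{-1}\sum_jw_jb_jt_j(u_j)=\mathbb H\gamma+N^{-1}\sum_jb_j\{\tilde t_j(u_j)+x_jt_j(u_j)\}.$$
Let $[z^d]$ extract a coefficient of a formal power series, each function being replaced by its Taylor series at zero. With $u_j^{(d)}=b_j^\top\gamma^{(d)}$ and $u_j(z)=\sum_{d\ge1}z^du_j^{(d)}$, define
$$\gamma^{(d)}=-\mathbb H^{-1}N^{-1}\sum_jb_j[z^d]\{\tilde t_j(u_j(z))+zx_jt_j(u_j(z))\},\tag{A.4}$$
$$F_\theta^{(d)}=N^{-1}\sum_o[z^d](1+zx_o)g_o(\theta,u_o(z)).$$
The right side of (A.4) involves only degrees below $d$, so this is a recursion. Direct substitution and (2.1) give
$$F_\theta^{(0)}+F_\theta^{(1)}=N^{-1}\sum_iw_i\psi_i(\theta).\tag{A.5}$$

The coefficients will be bounded by a random walk on a tree. Let $\alpha_i=1-\sum_j|\Lambda_{ij}|/(2K)\in[1/2,1]$ and
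$$Q_{ij}=\frac{|\Lambda_{ij}|}{2K}+\frac{\alpha_i\alpha_j}{\sum_l\alpha_l}.$$
The matrix $Q$ is symmetric and stochastic, and $|\Lambda_{ij}|\le2KQ_{ij}\le Ck/N$.

Consider a finite rooted tree with $d$ distinct marked vertices. Label the root with a unit $o$, and let every other vertex draw its label from the row of $Q$ indexed by its parent's label. Let $\mu_o$ be the law of the labels $\mathbf i=(i_1,\dots,i_d)$ of the marked vertices, listed with ancestors before descendants. This law has two properties.

- **(P1)** Given the earlier labels, the label of a marked vertex other than the root takes any one value with probability at most $Ck/N$. This follows by conditioning on all labels outside its subtree.
- **(P2)** If $o$ is uniform, the joint law of all labels is $N^{-1}\prod_{\text{edges}}Q$. Each label is then uniform, and any vertex may serve as the root.

A *tree form* is a polynomial $\sum_{\mathbf i}\phi_o(\mathbf i)x_{i_1}\cdots x_{i_d}$ with nonrandom coefficients satisfying $|\phi_o|\le C\mu_o$, for a tree that does not depend on $N$ or $o$.

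**Lemma A2.** *For fixed $d\ge1$, $u_o^{(d)}$ is a sum of boundedly many tree forms of degree $d$ with unmarked root. Further, $F^{(d)}_\theta$ is a sum of boundedly many terms $N^{-1}\sum_o\partial_u^lg_o(\theta,0)\Phi_o$, where $\Phi_o$ is a tree form of degree $d$ that is free of $\theta$.*

*Proof.* Use induction on $d$. The coefficient extracted in (A.4) is a sum of bounded multiples of products of lower-degree terms $u_j^{(d')}$, with at most one factor $x_j$. Multiplying forms joins their trees at the root. The factor $x_j$ marks that root. Summing against $\Lambda_{oj}$ attaches a new unmarked root. The argument for $F_\theta^{(d)}$ is the same without the last step. ∎

A *replicate* is a weight vector obtained from $\hat w$ as follows: choose at most $q$ strata and, in each, replace the weights by $1_B$ for some $B\subseteq\mathcal U_h$ with $|B|\le M$. These choices form a nonrandom index set of size at most $N^C$. The replicates include $\hat w$ and every weight vector used by $\mathcal J$.

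**Lemma A3.** *Assume C1–C3 and C5, and fix a sufficiently large $d_0$. With probability tending to one, the following hold for all replicates $w$. The root $\hat\beta(w)$ exists and is unique, $\max_i|b_i^\top\{\hat\beta(w)-\beta_N\}|\le3\delta$, the Jacobian of $\Psi$ at the root is within $C\delta$ of $\mathbb H$, and*
$$\sup_\theta\Big\|F_\theta(w)-\sum_{d=0}^{d_0}F_\theta^{(d)}\Big\|\le CN^4\delta^{d_0}.$$

*Proof.* Fix a replicate index. The vector $x$ has independent strata and satisfies
$$E|x_i|\le2,\qquad \sum_{i\in\mathcal U_h}|x_i|\le C\nu,\qquad \sum_{i=1}^N|Ex_i|\le C\nu .$$
For an integer $s\geq1$, the power $(u_o^{(d)})^{2s}$ is a sum of tree forms of degree $2sd$ with unmarked root. Partition the positions according to which labels share a stratum. The expectation of each monomial factors over the blocks.

Apply Lemma A1 with (P1). A block of size $l\ge2$ has $\sigma_V\le C\nu^{l-1}$ and contributes at most $C\lambda^{l-1}\le C\lambda^{l/2}$. A singleton contributes at most $C(k/N)\nu=C\lambda$. Hence $E(u_o^{(d)})^{2s}\le C\lambda^{sd}$.

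Take $s$ large. Since $\lambda\le N^{-\epsilon}$, Markov's inequality and a union bound show that, with probability tending to one,
$$|u_o^{(d)}|\le\delta^d\quad\text{for all }o,\text{ all }d\le d_0\text{ and all replicates}.\tag{A.6}$$

Next let $c_i=1$ or $c_i=t_i'(0)$. The stratum contributions to $N^{-1}\sum_i\hat w_ic_ib_ib_i^\top$ are positive semidefinite with norm at most $C\lambda$, and the sum of their means has bounded norm. So (A.3) applies with $R,\sigma^2\le C\lambda$, and each of the two matrices is within $o_p(\delta)$ of its mean. Changing $q$ strata alters them by $O(\lambda)$. With probability tending to one, therefore, $\|\partial\Psi/\partial\gamma^\top-\mathbb H\|\le C\delta$ for all replicates and all $\gamma$ with $\max_i|b_i^\top\gamma|\le3\delta$.

Put $\bar\gamma(z)=\sum_{d=1}^{d_0}z^d\gamma^{(d)}$ for $0\le z\le1$. By (A.6), $|b_i^\top\bar\gamma(z)|\le2\delta$, and its $l$th derivative in $z$ is at most $C\delta^l$ in absolute value. By (A.4), the function $z\mapsto\Psi(1+zx,\bar\gamma(z))$ vanishes at zero together with its first $d_0$ derivatives. We have $|x_i|\le CN$ and $\|b_i\|+a_i\le CN^{1/2}$, so Taylor's theorem and the chain rule give
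$$\|\Psi(w,\bar\gamma(1))\|+\sup_\theta\Big\|N^{-1}\sum_iw_ig_i(\theta,b_i^\top\bar\gamma(1))-\sum_{d=0}^{d_0}F_\theta^{(d)}\Big\|\le CN^{3/2}\delta^{d_0}.$$

Finally, $\Psi(w,\cdot)$ is the gradient of a convex function whose Hessian is at least $I/(2K)$ on the ball of radius $\delta(Kk)^{-1/2}$ about $\bar\gamma(1)$. For large $d_0$, the gradient at the centre is of smaller order than this radius. There is then a root within $CN^{3/2}\delta^{d_0}$ of the centre, and convexity makes it the only root. Replacing $\bar\gamma(1)$ by this root changes the weighted mean of the $g_i$ by at most $CN^4\delta^{d_0}$. ∎

**Lemma A4.** *Assume C1–C3, $\lambda\le1$ and $D_N\le1$. For fixed $d\ge2$,*
$$\sup_\theta E\|\mathcal JF_\theta^{(d)}\|^2\le C\{(D_N+\lambda)/n+\lambda^{2q+2}\}.$$
*The same bound holds for each fixed derivative in $\theta$.*

*Proof.* *Step 1: one stratum.* For $\mathbf i\in\mathcal U_h^l$, let $\xi^{\mathcal E}(\mathbf i)$ and $\xi^{\mathcal T}(\mathbf i)$ be the results of applying $\mathcal E_h$ and $\mathcal T_h$ to $x_{i_1}\cdots x_{i_l}$. Write $\{\mathbf i\}$ for the set of entries of $\mathbf i$. On zero-one weights the monomial equals $(-1)^l\prod_{i\in\{\mathbf i\}}(1-w_i)$. Hence
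$$\xi^{\mathcal E}(\mathbf i)=\prod_v\hat x_{i_v},\qquad \xi^{\mathcal T}(\mathbf i)=(-1)^l\sum_{A\subseteq\{\mathbf i\},\ |A|\le m_h}(-1)^{|A|}\frac{1(A\subseteq\mathcal S)}{\pi_A}.$$
For $l=1$ both equal $\hat x_{i_1}$ and have mean zero. The alternating sum over all subsets of a nonempty set vanishes, so
$$|E\xi^{\mathcal T}(\mathbf i)|\le2^l\,1(m_h<l).\tag{A.7}$$

For either choice of $\xi$, any position $v$ and any $i\in\mathcal U_h$,
$$\sum_{\mathbf i:\ i_v=i}E|\xi(\mathbf i)|\le C\nu^{l-1},\qquad \sum_{\mathbf i\in\mathcal U_h^l}|\xi(\mathbf i)|\le C\nu^lL_{l-1}\quad\text{for every sample}.\tag{A.8}$$
For $\xi^{\mathcal E}$ these follow from the bounds on $\hat x$. For $\xi^{\mathcal T}$ the first follows from $E|\xi^{\mathcal T}|\le2^l$. For the second, note that $\mathcal S_h$ has at most $2^M$ subsets $A$. Each is contained in $\{\mathbf i\}$ for at most $C\nu^{l-|A|}$ tuples, and (2.7) gives $\pi_A^{-1}\le C\nu^{|A|}L_{l-1}$ for those that occur.

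*Step 2: reduction to independent blocks.* Take one coordinate of one term in Lemma A2. Split its sum according to the partition of the $d$ positions by stratum, and fix a partition with $s$ blocks.

Both $\mathcal E_h$ and $\mathcal T_h$ leave unchanged any function that does not involve stratum $h$. If $s\le q$, then $\mathcal J$ therefore sends the monomial to $\prod_V\xi^{\mathcal T}(\mathbf i_V)$. If $s>q$, it sends the monomial to a fixed linear combination of products in which each block receives either $\xi^{\mathcal E}$ or $\xi^{\mathcal T}$. Fix one such product.

Colour each stratum independently and uniformly with one of the $s$ blocks. Retain only tuples for which every block lies in a stratum of its own colour. A tuple with the given partition is retained with probability $s^{-s}$. By Jensen's inequality it suffices to bound, uniformly over colourings, the second moment of
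$$X=N^{-1}\sum_oc_o\sum_{\mathbf i}\phi_o(\mathbf i)\prod_V\xi_V(\mathbf i_V),\qquad |c_o|\le Ca_o .$$
Here $\xi_V$ is set to zero unless its arguments lie in a single stratum of colour $V$. The arrays $\xi_V$ are independent, and
$$|E\xi_V(\mathbf i_V)\xi_V(\mathbf i_V')|\le|E\xi_V(\mathbf i_V)|\,|E\xi_V(\mathbf i_V')|+1(\text{same stratum})\,E|\xi_V(\mathbf i_V)\xi_V(\mathbf i_V')|.$$
Multiply these bounds over $V$, expand, and integrate against $N^{-2}\sum_{o,o'}a_oa_{o'}\,\mu_o\otimes\mu_{o'}$. This bounds $EX^2$, up to a constant, by $2^s$ terms. In a given term, call a block *shared* if it takes the second summand.

*Step 3: terms with a shared block.* The integrand is symmetric in the two copies of the tree, and $2a_oa_{o'}\le a_o^2+a_{o'}^2$. We may therefore replace $a_oa_{o'}$ by $a_o^2$. The second copy then has a uniform root. By (P2), re-root it at a marked vertex of a shared block.

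For fixed $o$, apply Lemma A1, listing the first copy before the second. The new root is not first in its block, and it has $\eta_v=1/N$ instead of $Ck/N$. This gains a factor $1/k$. Apart from this gain, (A.8) gives the following contributions.

- A shared block of original size $l$ has $2l$ positions and $\sigma_V\le C\nu^{2l-1}L_{l-1}$. It contributes $C\lambda^{2l-1}L_{l-1}$. This is $C\lambda$ for $l=1$ and at most $C\lambda D_N$ for $l\ge2$.
- An unshared block vanishes if $l=1$. Otherwise it forms two blocks, which together contribute $C\lambda^{2l-2}\le C\lambda$.

If $s=1$, then $l=d\ge2$ and the term is at most $Ck^{-1}\lambda D_N=CD_N/n$. If $s\ge2$, it is at most $Ck^{-1}\lambda^2=C\lambda/n$. In both cases we have used $N^{-1}\sum_oa_o^2\le K$.

*Step 4: the term with no shared block.* This term is $B^2$, where
$$B=N^{-1}\sum_oa_o\sum_{\mathbf i}\mu_o(\mathbf i)\prod_V|E\xi_V(\mathbf i_V)|.$$
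It vanishes unless every block has size at least two. In that case Lemma A1 and (A.8) give $B\le C\lambda^s$, which is at most $C\lambda^{q+1}$ if $s>q$.

If $s\le q$, all blocks use $\xi^{\mathcal T}$. Choose one block, of size $l$, and let $\mathcal A$ be the event that its labels lie in a single stratum with $m_h<l$. By (A.7), $B\le CN^{-1}\sum_oa_o\mu_o(\mathcal A)$. By (2.7) there are at most $lL_{l-1}$ such strata. Properties (P1) and (P2) give
$$\max_o\mu_o(\mathcal A)\le C\lambda^{l-1},\qquad N^{-1}\sum_o\mu_o(\mathcal A)\le C\lambda^{l-1}L_{l-1}/n .$$
The Cauchy–Schwarz inequality now yields $B^2\le C\lambda^{2(l-1)}L_{l-1}/n\le CD_N/n$.

Differentiation in $\theta$ changes only the $c_o$, which remain bounded by $Ca_o$. ∎

**Proof of Theorem 3.1.** By (2.7) and $L_j\le N$, the absolute coefficients of the refits in (2.8) sum to at most $N^{C_0}$ for large $N$, where $C_0$ depends only on $M$ and $q$. Choose $d_0$ in Lemma A3 so large that $N^{C_0+4}\delta^{d_0}\le N^{-1}$. With probability tending to one,
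$$\tilde U_N(\theta)=\sum_{d=0}^{d_0}\mathcal JF_\theta^{(d)}+O(N^{-1})$$
uniformly in $\theta$, and $N^{-1}\le(\lambda/n)^{1/2}$.

On affine functions, $\mathcal J$ is evaluation at $\hat w$. By (A.5), the terms with $d\le1$ therefore sum to $\hat{\mathbb U}_N(\theta)$. Lemma A4 and (A.2) bound the remaining terms. ∎

**Proof of Theorem 3.2.** Since $\mathbb G(\theta)\mathbb H^{-1}b_i=\sum_j\Lambda_{ij}g_j'(\theta,0)$, the function $\psi_i$ and each of its derivatives are bounded by a multiple of $\bar a_i=a_i+\sum_jQ_{ij}a_j$. As $Q$ is doubly stochastic, $N^{-1}\sum_i\bar a_i^2\le C$ and $\max_i\bar a_i=o(n^{1/2})$.

By (A.1) and (A.2), $\hat{\mathbb U}_N-U_N$ and its first derivatives are uniformly $O_p(n^{-1/2})$. Theorem 3.1 then gives
$$\sup_\theta\|\tilde U_N(\theta)-U_N(\theta)\|=O_p(n^{-1/2}),\tag{A.9}$$
and, whenever $\tilde\theta-\theta_N=O_p(n^{-1/2})$,
$$\tilde U_N(\tilde\theta)=\hat{\mathbb U}_N(\theta_N)+\Gamma(\tilde\theta-\theta_N)+o_p(n^{-1/2}).\tag{A.10}$$

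We turn to the pseudo-values. Let $\hat u_i=b_i^\top\{\hat\beta(\hat w)-\beta_N\}$. Lemma A3 and its proof give
$$\max_i|\hat u_i|=O_p(\delta),\qquad \|\hat{\mathbb H}-\mathbb H\|=O_p(\delta),\qquad \Big\|n^{-1}\sum_{i\in\mathcal S}b_ib_i^\top\Big\|=O_p(1).$$
By the Cauchy–Schwarz inequality, $\|\mathbb G\|\le C$, and replacing $\hat u_i$ by zero in $\hat{\mathbb G}$ costs $O_p(\delta)$. By (A.1) and (A.2), the resulting matrix is within $O_p(\lambda^{1/2})$ of $\mathbb G$, uniformly in $\theta$. Now
$$\hat\psi_i-\psi_i=\{g_i(\theta,\hat u_i)-g_i(\theta,0)\}-(\hat{\mathbb G}\hat{\mathbb H}^{-1}-\mathbb G\mathbb H^{-1})b_it_i(\hat u_i)-\mathbb G\mathbb H^{-1}b_i\{t_i(\hat u_i)-t_i(0)\},$$
so
$$\sup_\theta n^{-1}\sum_{i\in\mathcal S}\|\hat\psi_i(\theta)-\psi_i(\theta)\|^2=O_p(\delta^2).\tag{A.11}$$

Also $|\mathcal S|/n\to1$ in probability. It follows that $\max_i\|Y_i\|=o_p(n^{1/2})$ and $n^{-1}\sum_i\|Y_i\|^2=O_p(1)$, uniformly in $\theta$. The matrix $nN^{-2}\sum_{\mathcal S}\pi_i^{-2}\psi_i(\theta_N)^{\otimes2}$ has mean $W$, and by (A.1) its entries have variance at most $C\max_i\bar a_i^2/n\to0$. For any consistent $\tilde\theta$, both $\bar e(\tilde\theta)$ and $\tilde U_N(\tilde\theta)$ are $o_p(1)$. Therefore
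$$n^{-1}\sum_{i\in\mathcal S}Y_i(\tilde\theta)^{\otimes2}=W+o_p(1).\tag{A.12}$$

The rest follows the argument of Newey and Smith (2004). Uniformly in $\theta$ and in bounded $v$,
$$\sum_i\{\rho(n^{-1/2}v^\top Y_i)-\rho(0)\}=-n^{1/2}v^\top\tilde U_N(\theta)-\frac1{2n}\sum_i(v^\top Y_i)^2+o_p(1).\tag{A.13}$$
If $\tilde\theta-\theta_N=O_p(n^{-1/2})$, then (A.10), (A.12) and concavity in $v$ give
$$2\hat P(\tilde\theta)=n\big\|W^{-1/2}\{\hat{\mathbb U}_N(\theta_N)+\Gamma(\tilde\theta-\theta_N)\}\big\|^2+o_p(1).\tag{A.14}$$
In particular $\hat P(\theta_N)=O_p(1)$. Taking $v$ in (A.13) to be the unit vector opposite to $\tilde U_N(\hat\theta)$ gives
$$n^{1/2}\|\tilde U_N(\hat\theta)\|\le\hat P(\hat\theta)+O_p(1)=O_p(1).$$
By (A.9) and C4, $\hat\theta-\theta_N=O_p(n^{-1/2})$.

Thus (A.14) applies both at $\hat\theta$ and at the minimizer of its quadratic, which lies in $\Theta$ with probability tending to one. Comparing the two values gives (2.3). Subtracting (A.14) at $\hat\theta$ from (A.14) at $\theta_N$ gives (3.1).

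Finally, $n^{1/2}\hat{\mathbb U}_N(\theta_N)$ is a sum of independent centred stratum terms, each bounded by $C\max_i\bar a_i/n^{1/2}=o(1)$. The Lindeberg theorem gives (2.4) and (2.5). ∎

**Proof of Corollary 3.1.** Let $c_{ij}$ be the coefficient of $\hat\psi_i\hat\psi_j^\top$ in $\hat\Omega$. Since $\sum_{j\in\mathcal U_h}\pi_{ij}\le M\pi_i$,
$$|c_{ij}|\le\frac C{n\underline\omega},\qquad \sum_{j\in\mathcal U_h}\pi_{ij}|c_{ij}|\le\frac CN .$$
Let $\hat\Omega_0$ be the same statistic computed with $\psi_i=\psi_i(\theta_N)$. It is unbiased for $\Omega$. Its independent stratum terms are bounded by $C\max_i\bar a_i^2/(n\underline\omega)=o(1)$, and their expected norms have a bounded sum. Hence $\hat\Omega_0=\Omega+o_p(1)$.

Summing over sampled pairs within strata, $\sum|c_{ij}|\|\psi_i\|^2=O_p(1)$. By (A.11) and (2.3),
$$\sum|c_{ij}|\,\|\hat\psi_i(\hat\theta)-\psi_i\|^2=O_p(\delta^2/\underline\omega)=O_p(\lambda^{1/6}).$$
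The Cauchy–Schwarz inequality gives $\hat\Omega=\Omega+o_p(1)$. We also have $\hat W=W+o_p(1)$.

Thus $\hat R=O_p(1)$ and $\hat RW\hat R^\top=\Omega+o_p(1)$. The proof of Theorem 3.2 applies with $\Omega$ in (A.12). The leading term of (3.1) is then the squared length of a rank $p$ projection of $n^{1/2}\Omega^{-1/2}\hat{\mathbb U}_N(\theta_N)$, which is asymptotically standard normal. ∎

**Proof of Theorem 3.3.** *The populations.* By C1 and C6, $N_h\asymp\nu$ and $H\asymp n$. Choose $1\le j\le M$ to maximize $L_j\lambda^{2j}$, and write $L=L_j$. Then $L\lambda^{2j}\ge D_N/M$, so $L\ge c\lambda^{-2}$.

Select $\lfloor L/(4K)\rfloor$ strata with $\omega_{hj}\le1/L$ and list them before the others. Cut the list of all strata into $k$ consecutive cells, each with $\lfloor H/k\rfloor$ or $\lceil H/k\rceil$ strata. Call a cell, and its strata, *active* if it consists entirely of selected strata. Each cell has size of order $N/k$. Since $L\lambda\to\infty$, the number of active cells is of order $L\lambda$.

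In each active stratum take the sets $G_{h1},\dots,G_{hl_h}$ supplied by C6, where $l_h\le j+1$. Any one of them is met with probability at least $M^{-1}\sum_{i\in G_{hs}}\pi_i\ge c$. Hence $l_h\ge2$ for large $N$. By a union bound, with probability at least $3/4$ the sample misses at least one of these sets in every active stratum.

Let $X_i=(-1)^i$. Let $A_i=(n/L)^{1/2}$ in active cells and $A_i=0$ elsewhere. These variables may be known to the estimator. Use normalized cell indicators as the basis, and take $\Theta=[-1,1]$,
$$t=\varphi-y,\qquad g=X+Af(\varphi)-\theta,\qquad f(u)=e^u-1-u .$$
The nuisance functional is the vector of cell means $\varphi_\ell$ of $y$. For $|y_i|\le1$, conditions C2 and C3 hold with $a_i=1+A_i$.

Define two priors on $y$, indexed by $\pm$. Independently in each active stratum, draw signs $\epsilon_{h1},\dots,\epsilon_{hl_h}$ uniformly, subject to their product being $\pm1$. Put $y_i=\epsilon_{hs}$ on $G_{hs}$ and $y_i=0$ elsewhere. Any proper subset of a stratum's signs is independent and uniform under both priors. The two laws of the observed data are therefore within total variation distance $1/4$.

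*Separation.* In an active cell, $\varphi_\ell=\sum_{h,s}\alpha_{hs}\epsilon_{hs}$, where $\alpha_{hs}\asymp\lambda$ is the share of $G_{hs}$ in the cell. Thus $E_\pm\varphi_\ell=0$ and
$$E_\pm e^{\varphi_\ell}=\prod_h\Big(\prod_s\cosh\alpha_{hs}\pm\prod_s\sinh\alpha_{hs}\Big).$$
On expanding, all terms of the difference are nonnegative. The cell contains of order $1/\lambda$ strata, so
$$E_+f(\varphi_\ell)-E_-f(\varphi_\ell)\ge2\sum_h\prod_s\sinh\alpha_{hs}\ge c\lambda^j .$$
The parameter $\theta_N$ equals the population mean $\bar X$ plus a weighted sum of the $f(\varphi_\ell)$ over active cells, with weights of order $k^{-1}(n/L)^{1/2}$. Consequently
$$\Delta:=E_+\theta_N-E_-\theta_N\ge c(L/n)^{1/2}\lambda^j\ge c(D_N/n)^{1/2}.$$

*Fluctuations.* Each $\varphi_\ell$ is a sum of $O(1/\lambda)$ independent centred terms of size $O(\lambda)$. Hence $E_\pm\varphi_\ell^2\le C\lambda$ and $E_\pm\varphi_\ell^4\le C\lambda^2$. The cells are independent and $|f(u)|\le u^2$ on $[-1,1]$, so
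$$\operatorname{Var}_\pm\theta_N\le C\,L\lambda\,\frac n{Lk^2}\,\lambda^2=\frac{C\lambda}n .$$

For $i$ in cell $\ell$, put $\zeta_i=A_i\{f(\varphi_\ell)+f'(\varphi_\ell)(y_i-\varphi_\ell)\}$, with population mean $\bar\zeta$. Then
$$\theta_N=\bar X+\bar\zeta,\qquad \psi_i(\theta_N)=X_i-\bar X+\zeta_i-\bar\zeta,\qquad E_\pm N^{-1}\sum_i\zeta_i^2\le C\lambda .$$
With prior probability tending to one, $N^{-1}\sum_i\zeta_i^2\le1/16$. On this event $|\theta_N|\le1/2$ and $N^{-1}\sum_i\psi_i(\theta_N)^2\ge1/2$ for large $N$, so C4 holds.

Let $\hat X=N^{-1}\sum_{\mathcal S}(X_i-\bar X)/\pi_i$, which is observable. By (A.1), under the design and either prior,
$$\theta_N+\hat{\mathbb U}_N(\theta_N)=E_\pm\theta_N+\hat X+O_p\{(\lambda/n)^{1/2}\},$$
and the last term is $o_p(\Delta)$.

*Conclusion.* The two observable events $|\check\theta-\hat X-E_\pm\theta_N|<\Delta/2$ are disjoint. By the total variation bound, one of them has probability at most $5/8$ under its own prior. Under that prior,
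$$\Pr\{|\check\theta-\theta_N-\hat{\mathbb U}_N(\theta_N)|\ge\Delta/4\}\ge3/8-o(1).$$
For large $N$, some population in its support therefore satisfies C4 and has design probability at least $1/3$ for this event. ∎

**Proof of (5.1) and Corollary 5.1.** Let $l\le M+1$. Under a diffuse design, permuting the stratum shows that the $\pi_A$ with $|A|=l$ are within a bounded factor of one another. There are $\binom{N_h}l\asymp\nu^l$ of them, and their sum is $E\binom{n_h}l\asymp\Pr(n_h\ge l)$. This proves (5.1).

For C6, take $j+1$ disjoint sets of size $\lfloor N_h/(j+1)\rfloor$. The sample meets them all only if $n_h>j$.

For fixed sizes, (5.1) gives $\omega_{hj}=0$ when $j\ge n_h$ and $\omega_{hj}\ge c$ otherwise. With $H_j=\#\{h:n_h\le j\}$, it follows that $\max(H_j,1)\le L_j\le\max(H_j,1/c)$. Thus
$$D_N\asymp\lambda^2+\sum_h\lambda^{2n_h},$$
and Remark 3.1 applies. If all $n_h=m$, the condition is $n\lambda^{2m}\to0$, which also gives C5 with $q=m-1$. ∎

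**Proof of Corollary 5.2.** (a) We have $\sum_h\Pr(n_h>1)\le n-H$. By (5.1), at least half of the strata satisfy $\omega_{h1}\le C(n-H)/H$. Hence $L_1\ge cH/\max(1,n-H)$, and
$$D_N\ge\frac{c\,k^2/n}{\max(1,n-H)}.$$
Since $k^2/n$ is bounded away from zero, $D_N\to0$ forces the assertion.

(b) By (5.1), $L_j\le C\varepsilon_N^{-j}$ for $j<M$, while $L_M=H$. Therefore
$$D_N\le C\sum_{j=1}^{M-1}(\lambda^2/\varepsilon_N)^j+Cn^{1-2M(1-a)}\to0 .$$
Also $n-H=H\sum_{j=1}^{M-1}\varepsilon_N^j\le MH\varepsilon_N$.

For the last statement, pick one sampled unit at random in each stratum. These units form a one-per-stratum sample. Their contribution to $\hat{\mathbb U}_N(\theta_N)$ is $H/n$ times the corresponding one-per-stratum statistic, and $H/n\to1$. A given unit is among the other sampled units with probability at most $C\varepsilon_N/\nu$. The argument for (A.1) shows that the contribution of those units has variance $O(\varepsilon_N/n)$. The two matrices $\Omega$ therefore differ by $o(1)$. ∎
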